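\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TT}{\mathcal{T}}
\renewcommand{\O}{\mathcal{O}}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}

\begin{document}

\noindent THE LINEAR REPRESENTATION OF THE BRESLOW ESTIMATOR\\ UNDER FINITE INFORMATION
\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

We show that the Breslow estimator in the Cox model has an asymptotic linear representation as soon as the information matrix is finite and nonsingular. Exponential moments are not needed: a second moment of the covariates is enough, and a single covariate with a nonzero effect needs no moment at all. On fixed intervals, the remainder is of order $n^{-1}$ in probability and $n^{-1}\log\log n$ almost surely. We also bound it on intervals that grow towards the end of the support. All three rates are attained, and no weaker moment can replace the second.
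\vskip 4mm

\noindent 1. INTRODUCTION

In the regression model of Cox (1972) for censored lifetimes, the coefficient $\beta_0$ is estimated by the maximizer $\hb$ of the partial likelihood, and the baseline cumulative hazard $\Lambda_0$ by the Breslow estimator $\Lambda_n$. Their limit distributions go back to Tsiatis (1981) and Andersen and Gill (1982), who require exponential moments of the covariate $Z$ in a neighborhood of $\beta_0$. Hjort and Pollard (1993) used convexity to relax the conditions for the asymptotic normality of $\hb$. More recently, Durot and Musta (2019) obtained moment bounds for both estimators, assuming exponential moments of all orders.

Finer questions call for an approximation of the estimator by an average of independent processes, with a small remainder. Without covariates this is well understood. The almost sure remainder of Lo and Singh (1986) for the Kaplan--Meier estimator was reduced to $n^{-1}\log n$ by Lo et al.\ (1989); see also Major and Rejt\H{o} (1988). Gin\'e and Guillou (1999) proved a law of the iterated logarithm for the Nelson--Aalen and Kaplan--Meier remainders, and Stute (1994) and Cs\"org\H{o} (1996) treated increasing intervals. For the Breslow estimator, the closest result we know is Theorem~1 of Lopuha\"a and Nane (2013). They assume that
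\begin{description}
\item (A1) the support of the censoring time ends before that of the survival time;
\item (A2) $\sup_{|\beta-\beta_0|\le\varepsilon}\E[|Z|^2\e^{2\beta'Z}]<\infty$ for some $\varepsilon>0$.
\end{description}
On a fixed interval that stops short of the end of follow-up, they obtain a remainder $\O_p(n^{-1}a_n^{-1})$ for every $a_n\to0$. Because $a_n$ is arbitrary, this is equivalent to $\O_p(n^{-1})$. They note that, unlike the bound of Lo et al.\ (1989), theirs holds only in probability.

The present paper strengthens that theorem in three ways. First, (A1) and (A2) are replaced by finiteness of the information matrix. This holds under (A1) and (A2), but also under any censoring when $\E|Z|^2<\infty$, and for every real covariate when $\beta_0\ne0$. Thus $\E[\e^{\beta'Z}]$ may be infinite for all $\beta\neq0$. Second, under the same condition the remainder is $\O(n^{-1}\log\log n)$ almost surely. Third, the interval may grow with $n$, and the bound in probability depends explicitly on its end point. We also show that none of the rates can be improved, and that the representation can fail if the second moment is replaced by any weaker one.

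We use the martingale formulation of Andersen and Gill (1982) and, like Lopuha\"a and Nane (2013), we treat the effect of estimating $\beta_0$ separately. The usual Taylor expansion in $\beta$ is no longer useful, since the population versions of its derivatives need not exist away from $\beta_0$. In its place we prove a deterministic inequality that bounds the nonlinearity of the Breslow estimator by that of the log partial likelihood. The latter is small at $\hb$ because $\hb$ is a maximizer. The almost sure rate needs a second tool, a bound for counting process integrals that is uniform in the sample size.

Section 2 describes the model and the assumptions. Section 3 contains six lemmas, followed by the main theorem and a central limit theorem. Sharpness is proved in Section 4.
\vskip 4mm

\noindent 2. BACKGROUND, NOTATION, AND ASSUMPTIONS

A subject has a survival time $X$, a censoring time $C\in[0,\infty]$ and a covariate $Z\in\mathbb{R}^p$. Given $Z$, the times $X$ and $C$ are independent, the law of $C$ is arbitrary, and
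\[
\PP(X>x\mid Z)=\exp(-W\Lambda_0(x)),\qquad W=\e^{\beta_0'Z},
\]
where $\Lambda_0$ is the cumulative hazard of a continuous distribution on $(0,\infty)$. Put $T=\min(X,C)$ and $\Delta=\ind\{X\le C\}$. The data are the first $n$ terms of a sequence $(T_i,\Delta_i,Z_i)$ of independent copies of $(T,\Delta,Z)$. We drop the index $i$ for a generic subject. Let
\[
N_i(u)=\Delta_i\ind\{T_i\le u\},\qquad \bar N_n=\sum_{i=1}^nN_i,\qquad
\Phi_n(\beta,u)=\frac1n\sum_{i=1}^n\ind\{T_i\ge u\}\e^{\beta'Z_i}.
\]
The estimator $\hb$ maximizes $\ell_n(\beta)=\sum_{i\le n}\Delta_i[\beta'Z_i-\log\Phi_n(\beta,T_i)]$, in which all observed events are used. If there is no unique maximizer, we set $\hb=0$. The Breslow estimator is $\Lambda_n(x)=\Lambda_n(\hb,x)$, where
\[
\Lambda_n(\beta,x)=\int_0^x\frac{\mathrm{d}\bar N_n(u)}{n\Phi_n(\beta,u)}.
\]

With probability one, all events occur in the interval
\[
\TT=\{u:\Lambda_0(u)>0,\ \PP(T\ge u)>0\}.
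\]
All time integrals are restricted to $\TT$. For $u\in\TT$, write
\[
w_i(u)=\ind\{T_i\ge u\}W_i,\qquad S_n=\sum_{i=1}^nw_i,\qquad \Phi_n=\frac{S_n}{n},\qquad \Phi=\E w,\qquad r_n=\frac{\Phi_n}{\Phi}-1 .
\]
Since $\PP(T\ge u\mid Z)\le\e^{-W\Lambda_0(u)}$, all moments of $w(u)$ are finite and $0<\Phi(u)\le1/\Lambda_0(u)$, even if $\E W=\infty$. The functions $w_i$, $S_n$ and $\Phi$ are nonincreasing. The processes $M_i=N_i-\int_0^\cdot w_i\dd\Lambda_0$ are orthogonal square integrable martingales, with $\mathrm{d}\langle M_i\rangle=w_i\dd\Lambda_0$, and we put $\bar M_n=\sum_{i\le n}M_i$. For Borel functions $f\ge0$,
\begin{equation}\label{comp}
\E[\Delta f(T,Z)]=\int\E[w(u)f(u,Z)]\dd\Lambda_0(u).
\end{equation}
In particular, $\int\Phi\dd\Lambda_0\le1$. We make two assumptions.
\begin{description}
\item (B1) $\PP(\Delta=1,\,a'Z\ne c)>0$ for all $a\in\mathbb{R}^p\setminus\{0\}$ and $c\in\mathbb{R}$.
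\item (B2) $\E[\Delta|Z-\eta(T)|^2]<\infty$ for some Borel function $\eta$ with values in $\mathbb{R}^p$.
\end{description}
Assumption (B1) is the nondegeneracy needed to identify $\beta_0$. If it fails, then $(\beta_0+a,\e^{-c}\Lambda_0)$ gives the same law to the data. By (B2) and \eqref{comp}, $\E[w(u)|Z|^2]$ is finite for $\Lambda_0$-almost all $u$, and hence, by monotonicity, for all $u\in\TT$. So we may define
\[
\mu=\frac{\E[wZ]}{\Phi},\qquad \tilde Z_i(u)=Z_i-\mu(u),\qquad
\Sigma=\int\E[w\tilde Z\tilde Z']\dd\Lambda_0,\qquad \iota=\operatorname{tr}\Sigma .
\]
Here $\Sigma$ is the usual information matrix. The choice $\eta=\mu$ minimizes the expectation in (B2), so (B2) says that $\iota<\infty$.

As $t\downarrow\inf\TT$ and $z\uparrow\infty$, the events $\{T\ge t,|Z|\le z\}$ increase to an event that contains $\{\Delta=1\}$, up to a null set. The affine hulls of the support of $Z$ on these events increase, and therefore stabilize. By (B1), there are $t_0\in\TT$ and $z_0<\infty$ such that
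\begin{equation}\label{nondeg}
\operatorname{Cov}(Z\mid T\ge t_0,\ |Z|\le z_0)\ \text{ is positive definite.}
\end{equation}
Hence $a'\Sigma a\ge\Lambda_0(t_0)\min_c\E[w(t_0)(a'Z-c)^2]>0$ for $a\ne0$. Conversely, $a'\Sigma a\le\E[\Delta(a'Z-c)^2]$ for all $c$. Thus (B1) and (B2) together mean exactly that $\Sigma$ is finite and nonsingular.

Each of the following conditions implies (B2).
\begin{description}
\item (a) $\E|Z|^2<\infty$. Take $\eta=0$.
\item (b) (A1) and (A2). Under (A1), $\Lambda_0$ is bounded on $\TT$, so $\E[\Delta|Z|^2]$ is at most a multiple of $\E[W|Z|^2]\le(\E[W^2|Z|^4])^{1/2}$. This is finite by (A2), because $|z|^2$ is at most a multiple of $\sum_j\cosh(2\varepsilon z_j)$.
\item (c) $p=1$ and $\beta_0\ne0$. Take $\eta=-\beta_0^{-1}\log\Lambda_0$. If $\Delta=1$, then $Z-\eta(T)=\beta_0^{-1}\log(W\Lambda_0(X))$, and $W\Lambda_0(X)$ is standard exponential.
\end{description}

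A ratio with denominator $S_n=0$ is taken to be zero. Define
\[
\mu_n=\frac{1}{S_n}\sum_{i=1}^nw_iZ_i,\qquad
A_n(x)=\int_0^x\frac{\mu_n}{S_n}\dd\bar N_n,\qquad A_0(x)=\int_0^x\mu\dd\Lambda_0,
\]
\[
\xi(t,\delta,z;x)=\frac{\delta\ind\{t\le x\}}{\Phi(t)}-\e^{\beta_0'z}\int_0^{x\wedge t}\frac{\mathrm{d}\Lambda_0}{\Phi},
\]
so that $\xi(T_i,\Delta_i,Z_i;x)=\int_0^x\Phi^{-1}\dd M_i$. Lemma~\ref{pop} will show that $A_0$ is finite on $\TT$. The score $U_n=\nabla\ell_n(\beta_0)$ equals
\begin{equation}\label{score}
U_n=\sum_{i=1}^n\int(Z_i-\mu_n)\dd M_i=\sum_{i=1}^n\int\tilde Z_i\dd M_i-\int(\mu_n-\mu)\dd\bar M_n .
\end{equation}
The dependence on the end point $\tau\in\TT$ is expressed by the finite quantities
\[
\rho(\tau)=\frac1{\Phi(\tau)}+\Lambda_0(\tau)|\mu(\tau)|^2,\qquad
\nu(\tau)=\frac{\E[w(\tau)^2]}{\Phi(\tau)^2}+\frac{\E[w(\tau)|Z|^2]}{\Phi(\tau)} .
\]
We write $\|f\|_\tau=\sup_{0\le x\le\tau}|f(x)|$ and $\phi(y)=\e^y-1-y$. The symbol $\lesssim$ denotes inequality up to a nonrandom factor that does not depend on the sample size.

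Four standard facts will be used, coordinatewise where necessary. In the first two, $K$ is predictable and $J(x)=\int_0^xK\dd\bar M_n$.
\begin{description}
\item (F1) If $V=\int_0^\tau K^2S_n\dd\Lambda_0$ is almost surely finite, then $\PP(\|J\|_\tau>a)\le b/a^2+\PP(V>b)$ for $a,b>0$. This is Lenglart's inequality (Andersen et al., 1993, Section II.5).
\item (F2) If $|K|\le1$, then $\PP(\|J\|_\infty>\int K^2S_n\dd\Lambda_0+y)\le2\e^{-y}$ for $y\ge0$. Indeed, $\exp(\pm J-\int_0^\cdot\phi(\pm K)S_n\dd\Lambda_0)$ are positive local martingales, and $\phi(\pm K)\le K^2$.
\item (F3) Let $\zeta_i$ be independent copies of a centered right-continuous process on $[0,\tau]$ that starts at zero and has total variation $V$, with $\E V^2<\infty$. Then $\E\|\sum_{i\le n}\zeta_i\|_\tau\lesssim(n\E V^2)^{1/2}$, with a universal constant, and $n^{-1/2}\sum_{i\le n}\zeta_i$ converges weakly in $\ell^\infty[0,\tau]$ to a Gaussian process. This follows from Theorems 2.5.2, 2.6.7 and 2.14.1 in van der Vaart and Wellner (1996), since the positive and negative variations form linearly ordered, hence VC-subgraph, classes.
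\item (F4) Let $\zeta_i$ be independent copies of a centered element of a separable Banach space, with $\E\|\zeta_1\|^2<\infty$ and $\|\sum_{i\le n}\zeta_i\|=\O_p(n^{1/2})$. Then $\|\sum_{i\le n}\zeta_i\|=\O((n\log\log n)^{1/2})$ almost surely (Ledoux and Talagrand, 1991, Theorem 8.6). In a Hilbert space the $\O_p$ condition is automatic.
\end{description}
\vskip 3mm

\noindent 3. ASYMPTOTIC REPRESENTATION

We prepare for the main theorem with six lemmas. The first shows that the model itself supplies the integrability that is usually obtained from (A2).

\begin{lemma}\label{pop}
Assume (B2). Then, for all $\tau\in\TT$,
\begin{gather}
\int_0^\tau\frac{\E[w^2]}{\Phi^2}\dd\Lambda_0\le\frac1{\Phi(\tau)},\label{pop1}\\
\int_0^\tau|\mu|^2\dd\Lambda_0+\Lambda_0(\tau)\frac{\E[w(\tau)|Z|^2]}{\Phi(\tau)}\le3(1+\iota)\rho(\tau),\label{pop2}\\
\E\Big(\int w|\tilde Z|\dd\Lambda_0\Big)^2\le4\iota.\label{pop3}
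\end{gather}
\end{lemma}

\begin{proof}
For $u\le\tau$ in $\TT$, let $\Psi(u)=\Phi(\tau)+\int_u^\tau\E[w^2]\dd\Lambda_0$. By \eqref{comp},
\[
\Psi(u)=\Phi(\tau)+\E[\Delta W\ind\{u\le T<\tau\}]\le\Phi(u).
\]
As $\Psi$ is continuous, the integral in \eqref{pop1} is at most $-\int_0^\tau\Psi^{-2}\dd\Psi\le1/\Phi(\tau)$. Next, for $u\le\tau$,
\[
\E[w(u)|\tilde Z(u)|^2]\ge\E[w(\tau)|\tilde Z(u)|^2]
=\E[w(\tau)|\tilde Z(\tau)|^2]+\Phi(\tau)|\mu(u)-\mu(\tau)|^2 .
\]
Integration over $u$ gives
\[
\Lambda_0(\tau)\left(\frac{\E[w(\tau)|Z|^2]}{\Phi(\tau)}-|\mu(\tau)|^2\right)+\int_0^\tau|\mu-\mu(\tau)|^2\dd\Lambda_0\le\frac{\iota}{\Phi(\tau)},
\]
which implies \eqref{pop2}. Finally, $\int w|\tilde Z|\dd\Lambda_0=\Delta|\tilde Z(T)|-\int|\tilde Z|\dd M$, and both terms on the right have second moment $\iota$.
\end{proof}

For $h\in\mathbb{R}^p$ and $S_n(u)>0$, put $p_j(u)=w_j(u)/S_n(u)$ and
\[
b_n(h,u)=\log\sum_{j=1}^np_j(u)\,\e^{h'(Z_j-\mu_n(u))},\qquad D_n(h)=\int b_n(h,u)\dd\bar N_n(u).
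\]
Both are nonnegative convex functions of $h$ that vanish at $h=0$, and
\begin{equation}\label{lik}
\ell_n(\beta_0+h)-\ell_n(\beta_0)=h'U_n-D_n(h).
\end{equation}
The next lemma replaces the Taylor expansion. It holds for every data set, however large the individual values $h'Z_j$ are.

\begin{lemma}\label{det}
If $S_n(\tau)>0$ and $|h'\mu_n(\tau)|\le1$, then, with a universal constant,
\[
\big\|\Lambda_n(\beta_0+h,\cdot)-\Lambda_n(\beta_0,\cdot)+h'A_n\big\|_\tau
\lesssim\frac{D_n(h)}{S_n(\tau)}+\big(h'\mu_n(\tau)\big)^2\Lambda_n(\beta_0,\tau).
\]
\end{lemma}

\begin{proof}
For $u\le\tau$, write $a=h'\mu_n(u)$, $b=b_n(h,u)$, $\alpha=h'\mu_n(\tau)$ and $q=S_n(\tau)/S_n(u)\in(0,1]$. Since $n\Phi_n(\beta_0+h,u)=S_n(u)\e^{a+b}$, the function inside the norm is $\int_0^x(\e^{-a-b}-1+a)S_n^{-1}\dd\bar N_n$. It therefore suffices to prove
\begin{equation}\label{point}
|\e^{-a-b}-1+a|\lesssim b/q+\alpha^2 .
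\end{equation}
We have $\e^{-a-b}-1+a\ge-b$, so only an upper bound is needed.

Let $y_j=h'Z_j-a$ and $y=\alpha-a$. Then
\[
\sum_jp_j(u)y_j=0,\qquad \sum_jp_j(u)\e^{y_j}=\e^b,\qquad \sum_jp_j(\tau)y_j=y.
\]
Because risk sets are nested, $p_j(u)\ge qp_j(\tau)$. By Jensen's inequality,
\begin{equation}\label{jensen}
q\,g(y)\le\sum_jp_j(u)g(y_j)\quad\text{for every convex }g\ge0.
\end{equation}

Suppose that $b\le1$. With $g=\phi$, \eqref{jensen} gives $q\phi(y)\le\e^b-1\le2b$. Moreover, $\phi(y-\alpha)\lesssim\phi(y)+\alpha^2$ for $|\alpha|\le1$. For $|y|\le2$ this holds because $\phi(s)$ is comparable to $s^2$ on $[-3,3]$, and for $|y|>2$ the ratio $\phi(y-\alpha)/\phi(y)$ is bounded. Hence
\[
\e^{-a-b}-1+a\le\phi(-a)=\phi(y-\alpha)\lesssim b/q+\alpha^2.
\]

Suppose that $b>1$. With $g=\exp$, \eqref{jensen} gives $\e^{-a-b}=\e^{y-\alpha-b}\le\e/q$. With $g=|\cdot|$ it gives
\[
q|y|\le2\sum_jp_j(u)y_j^+\le2\log\sum_jp_j(u)\e^{y_j^+}\le2\log(1+\e^b)\le4b.
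\]
Since $a-1\le|y|$, we obtain $\e^{-a-b}-1+a\le(\e+4)b/q$. This proves \eqref{point}.
\end{proof}

Both $\hb-\beta_0$ and $D_n(\hb-\beta_0)$ are controlled by the score. The argument uses convexity, as in Andersen and Gill (1982) and Hjort and Pollard (1993), but needs only a lower bound on $D_n$.

\begin{lemma}\label{curv}
Assume (B1) and (B2). There is a constant $c>0$ such that, almost surely for all large $n$, the following holds. If $|U_n|<cn$, then $\ell_n$ has a unique maximizer, and
\[
|\hb-\beta_0|\le\frac{|U_n|}{cn},\qquad D_n(\hb-\beta_0)\le\frac{|U_n|^2}{cn}.
\]
\end{lemma}

\begin{proof}
Take $t_0,z_0$ from \eqref{nondeg}, and $s_0\in\TT$ with $\Lambda_0(s_0)<\Lambda_0(t_0)$. For $u\in[s_0,t_0]$, we have $\Phi_n(u)\le\Phi_n(s_0)$ and $|\mu_n(u)|\le\sum_jw_j(s_0)|Z_j|/S_n(t_0)$. By the strong law, both are eventually bounded by a nonrandom constant. Recall that $\phi\ge0$, and that $\phi(y)\gtrsim y^2$ on bounded sets. Hence, for large $n$, uniformly in $|h|\le1$ and $u\in[s_0,t_0]$,
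\[
\begin{split}
\e^{b_n(h,u)}-1&=\sum_jp_j(u)\,\phi\big(h'Z_j-h'\mu_n(u)\big)\\
&\gtrsim\frac1n\sum_j\ind\{T_j\ge t_0,|Z_j|\le z_0\}\big(h'Z_j-h'\mu_n(u)\big)^2\gtrsim|h|^2 .
\end{split}
\]
The last step uses the convergence of the sample version of \eqref{nondeg}. The fraction of subjects with an event in $[s_0,t_0]$ tends to $\int_{s_0}^{t_0}\Phi\dd\Lambda_0>0$. Thus, eventually, $D_n(h)\ge cn|h|^2$ for $|h|\le1$, and by convexity $D_n(h)\ge cn|h|$ for $|h|\ge1$.

If $|U_n|<cn$, it follows that \eqref{lik} is negative for $|h|>|U_n|/(cn)$. So a maximizer $h$ exists, and it satisfies $|h|\le|U_n|/(cn)$ and $D_n(h)\le h'U_n$. If there were two maximizers, the analytic function $D_n$ would be affine on the line through them, which contradicts its lower bound.
\end{proof}

It remains to study quantities evaluated at $\beta_0$. Let
\[
R_n^0(x)=\Lambda_n(\beta_0,x)-\Lambda_0(x)-\frac1n\sum_{i=1}^n\xi(T_i,\Delta_i,Z_i;x),\qquad
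\zeta_i(x)=\int_0^x\frac{w_i\tilde Z_i}{\Phi}\dd\Lambda_0 .
\]
Suppose that $S_n(\tau)>0$. On $[0,\tau]\cap\TT$, we have $\mathrm{d}\bar N_n=\mathrm{d}\bar M_n+S_n\dd\Lambda_0$ and $(\mu_n-\mu)(1+r_n)=\sum_iw_i\tilde Z_i/(n\Phi)$. Hence, for $x\le\tau$,
\begin{align}
R_n^0(x)&=\frac1n\int_0^x\Big(\frac1{\Phi_n}-\frac1\Phi\Big)\dd\bar M_n=-\int_0^x\frac{r_n}{S_n}\dd\bar M_n,\label{R0}\\
A_n(x)-A_0(x)&=\int_0^x\frac{\mu_n}{S_n}\dd\bar M_n+\frac1n\sum_{i=1}^n\zeta_i(x)-\int_0^x(\mu_n-\mu)r_n\dd\Lambda_0 .\label{An}
\end{align}
Furthermore, by Jensen's inequality,
\begin{equation}\label{mun}
\int_0^\tau|\mu_n-\mu|^2\dd\Lambda_0\le\frac{\iota_n}{\Phi_n(\tau)},\qquad\text{where }\ \iota_n=\frac1n\sum_{i=1}^n\int w_i|\tilde Z_i|^2\dd\Lambda_0 .
\end{equation}
Note that $\E\iota_n=\iota$, and that $\iota_n\to\iota$ almost surely.

\begin{lemma}\label{prob}
Assume (B2), and let $\tau_n\in\TT$ satisfy $\nu(\tau_n)=o(n)$. Then $\Phi_n(\tau_n)/\Phi(\tau_n)\to1$ in probability, and
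\[
|U_n|=\O_p(n^{1/2}),\qquad \|R_n^0\|_{\tau_n}=\O_p\Big(\frac1{n\Phi(\tau_n)}\Big),\qquad \|A_n-A_0\|_{\tau_n}=\O_p\Big(\frac{\rho(\tau_n)}{n^{1/2}}\Big).
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_n$. The first claim follows from $\E[r_n(\tau)^2]\le\nu(\tau)/n$. Since $\mu_n$ is the weighted mean of the $Z_i$, \eqref{score} gives
\[
\E|U_n|^2=\E\int\sum_iw_i|Z_i-\mu_n|^2\dd\Lambda_0\le n\iota.
\]
By \eqref{pop1},
\begin{equation}\label{rn}
\E\int_0^\tau r_n^2\dd\Lambda_0\le\frac1{n\Phi(\tau)}.
\end{equation}
On $\{S_n(\tau)>0\}$, the last integral in \eqref{R0} has predictable variation at most $S_n(\tau)^{-1}\int_0^\tau r_n^2\dd\Lambda_0=\O_p((n\Phi(\tau))^{-2})$. The bound on $R_n^0$ follows from (F1).

Now consider the three terms in \eqref{An}, and recall that $1/\Phi(\tau)\le\rho(\tau)$. By \eqref{pop2} and \eqref{mun}, the first has predictable variation at most $S_n(\tau)^{-1}\int_0^\tau|\mu_n|^2\dd\Lambda_0=\O_p(\rho(\tau)^2/n)$, and (F1) applies. In the second, the $\zeta_i$ are centered, and by \eqref{pop3} their total variation on $[0,\tau]$ has second moment at most $4\iota/\Phi(\tau)^2$, so (F3) applies. The third is $\O_p(n^{-1/2}/\Phi(\tau))$, by \eqref{mun}, \eqref{rn} and the Cauchy--Schwarz inequality.
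\end{proof}

For almost sure bounds, applying (F2) to each $n$ separately would lose a factor of order $\log n$. Doob's inequality is not available either, because our integrals are not martingales in $n$. The next lemma shows that they are close to such martingales on short blocks. For $k\ge3$, let $B_k=\{2^k,\ldots,2^{k+1}\}$, and for $n\le m$ in $B_k$, put
\[
\theta_{n,m}=\frac{S_m-S_n}{S_m}+\frac{m-n}{n}\le2 .
\]
Let $\E_n$ denote integration over all subjects other than the first $n$.

\begin{lemma}\label{max}
For each $k$ and $n\in B_k$, let $K_n(u)$ be a real Borel function of $u$ and $(Z_j,w_j(u))_{j\le n}$, which may depend on $k$. Suppose there are measurable processes $Q_{n,m}\ge0$ such that, uniformly in $u\in\TT$, $k$, and $n\le m$ in $B_k$,
\begin{gather}
|K_n|\lesssim1,\qquad S_mK_m^2\lesssim Q_{n,m},\label{K1}\\
|K_m-K_n|\lesssim\theta_{n,m},\qquad S_n(K_m-K_n)^2\lesssim\theta_{n,m}Q_{n,m}\qquad\text{on }\{S_n>0\},\label{K2}\\
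\max_{n,m\in B_k,\ n\le m}\E_n\int Q_{n,m}\dd\Lambda_0=\O(\log k)\quad\text{almost surely.}\label{K3}
\end{gather}
Then $J_n(x)=\int_0^xK_n\dd\bar M_n$ satisfies $\max_{n\in B_k}\|J_n\|_\infty=\O(\log k)$ almost surely.
\end{lemma}

\begin{proof}
After rescaling $K_n$ and $Q_{n,m}$, we may take the constants in \eqref{K1} and \eqref{K2} equal to one. For large $k$, choose a grid of $\O(k^2)$ points in $B_k$ such that every $n\in B_k$ has a grid point $m=m(n)$ with $0\le m-n\le n/k^2$. We first bound $\E_nJ_m$ and then compare it with $J_n$.

Let $\Gamma_m=(\|J_m\|_\infty-\int K_m^2S_m\dd\Lambda_0)^+$. By (F2), $\E\,\e^{\Gamma_m/2}\le3$. Jensen's inequality, and Doob's inequality for the martingale $n\mapsto\E_n\e^{\Gamma_m/2}$, give
\[
\PP\Big(\max_{n\le m}\E_n\Gamma_m>8\log k\Big)\le3k^{-4}.
\]
This is summable over all grid points and all $k$. By the Borel--Cantelli lemma, \eqref{K1} and \eqref{K3}, we get $\max_{n\in B_k}\E_n\|J_{m(n)}\|_\infty=\O(\log k)$ almost surely. When the first $n$ subjects are held fixed, the integrals $\int_0^xK_m\dd M_j$, for $n<j\le m$, are centered martingales. Hence, by Fubini's theorem,
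\[
\E_nJ_m(x)=J_n(x)+\int_0^xH_n\dd\bar M_n,\qquad H_n=\ind\{S_n>0\}\,\E_n(K_m-K_n).
\]
It remains to bound the last integral. With $\bar\theta_n=\E_n\theta_{n,m}$, conditions \eqref{K1} and \eqref{K2} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{H}
|H_n|\le\min(2,\bar\theta_n),\qquad S_nH_n^2\le\bar\theta_n\,\E_nQ_{n,m}.
\end{equation}

For $s>0$, let $g_u(s)=\E[w(u)/(s+w(u))]$. Since $(S_m-S_n)/S_m\le\sum_{n<j\le m}w_j/(S_n+w_j)$, we have
\[
\bar\theta_n(u)\le k^{-2}\big(ng_u(S_n(u))+1\big)\qquad\text{if }S_n(u)>0.
\]
Let $I_n(u)$ be the indicator that $S_n(u)>0$ and $ng_u(S_n(u))>2k$. It is predictable. The function $g_u$ is continuous and decreases strictly to zero. So either $I_n(u)$ vanishes identically, or $I_n(u)\le\ind\{S_n(u)<s\}$, where $s$ solves $ng_u(s)=2k$. In the second case, $\e^{-y}\le1/(1+y)$ for $y\ge0$ gives
\[
\PP(S_n(u)<s)\le\e\big(\E\,\e^{-w(u)/s}\big)^n\le\e(1-g_u(s))^n\le\e^{1-2k}.
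\]
An increasing and a decreasing function of $S_n(u)$ have nonpositive covariance, so in both cases $\E[S_nI_n]\le n\Phi\,\e^{1-2k}$. Therefore
\[
\E\Big\|\int_0^\cdot H_nI_n\dd\bar M_n\Big\|_\infty\le2\,\E\int I_n(\mathrm{d}\bar N_n+S_n\dd\Lambda_0)\le4n\e^{1-2k}.
\]
As $\e^2>4$, this is summable over $n\in B_k$ and $k$. So this part of the integral tends to zero almost surely.

If $I_n=0$ and $S_n>0$, then $\bar\theta_n\le3/k$. Apply (F2) to $(k/3)H_n(1-I_n)$ with $y=k$, and use \eqref{H}. With probability at least $1-2\e^{-k}$,
\[
\Big\|\int_0^\cdot H_n(1-I_n)\dd\bar M_n\Big\|_\infty\le\E_n\int Q_{n,m}\dd\Lambda_0+3 .
\]
As $\e>2$, the exceptional probabilities are summable over $n\in B_k$ and $k$. Now \eqref{K3} completes the proof.
\end{proof}

\begin{lemma}\label{as}
Assume (B2), fix $\tau\in\TT$, and let $L_n=\log\log n$. Then, almost surely,
\[
|U_n|=\O\big((nL_n)^{1/2}\big),\qquad \|R_n^0\|_\tau=\O(L_n/n),\qquad \|A_n-A_0\|_\tau=\O\big((L_n/n)^{1/2}\big).
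\]
\end{lemma}

\begin{proof}
For $n\in B_k$, $L_n$ is of the same order as $\log k$. By \eqref{pop1}, $w/\Phi-1$ is a centered element of $L_2([0,\tau],\Lambda_0)$ with finite second moment. So (F4) gives
\begin{equation}\label{hilbert}
n\int_0^\tau r_n^2\dd\Lambda_0=\O(L_n)\quad\text{almost surely.}
\end{equation}
Put $c_0=\Phi(\tau)/2$ and $\chi_n(u)=\ind\{u\le\tau\}/\max(\Phi_n(u),c_0)$. Almost surely, $\chi_n=1/\Phi_n$ on $[0,\tau]\cap\TT$ for all large $n$. Let $n\le m$ be in $B_k$, and write $\theta=\theta_{n,m}$. Since $(S_n/S_m)\chi_n\le\chi_m\le(m/n)\chi_n$, we have
\begin{equation}\label{chi}
\chi_n\le1/c_0,\qquad S_n\chi_n\le n,\qquad|\chi_m-\chi_n|\le\theta\chi_n .
\end{equation}

\emph{The term $R_n^0$.} We apply Lemma~\ref{max} with
\[
K_n=\chi_n-\frac1\Phi,\qquad Q_{n,m}=nr_n^2+mr_m^2+\frac{n^2}{m-n}(r_m-r_n)^2
\]
for $u\le\tau$, and with both equal to zero for $u>\tau$. The last term is omitted if $m=n$. Because $\Phi\ge c_0$, we have $|K_n|\le1/c_0$ and $|K_m|\le\chi_m|r_m|$. So \eqref{K1} and the first part of \eqref{K2} follow from \eqref{chi}. For the second part, there are two cases. If $\Phi_n<\Phi/2$, then $r_n^2>1/4$, and \eqref{chi} gives
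\[
S_n(\chi_m-\chi_n)^2\le\theta^2n/c_0\lesssim\theta nr_n^2.
\]
If $\Phi_n\ge\Phi/2$, then $\Phi_n\ge c_0$ and $\Phi_m\ge\Phi/4$. Using $\theta\ge(m-n)/n$, we get
\[
S_n(\chi_m-\chi_n)^2\le\frac{n(\Phi_m-\Phi_n)^2}{\Phi_n\Phi_m^2}\le\frac{16n}{c_0}(r_m-r_n)^2\lesssim\theta Q_{n,m}.
\]
Finally, with $v=\operatorname{Var}(w/\Phi)$,
\[
\E_n(r_m-r_n)^2=\frac{(m-n)^2}{m^2}\,r_n^2+\frac{m-n}{m^2}\,v .
\]
Thus $\E_nQ_{n,m}\lesssim nr_n^2+v$, and \eqref{K3} follows from \eqref{pop1} and \eqref{hilbert}. Lemma~\ref{max} and \eqref{R0} give the bound on $R_n^0$.

\emph{Reduction of the other two claims.} The first sum on the right of \eqref{score} has the required order by (F4). So does the second term in \eqref{An}, by \eqref{pop3}, (F3), and (F4) in the space of continuous functions on $[0,\tau]$. So does the third term in \eqref{An}, by \eqref{mun} and \eqref{hilbert}. It remains to show that, almost surely,
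\begin{equation}\label{two}
\max_{n\in B_k}\left(\Big\|\int_0^\cdot(\mu_n-\mu)\dd\bar M_n\Big\|_\infty+\Big\|\int_0^\cdot\chi_n\mu_n\dd\bar M_n\Big\|_\infty\right)=\O(t_k\log k),
\end{equation}
where $t_k=(2^k/\log k)^{1/2}$. As in the usual proofs of the Hartman--Wintner theorem, we truncate at $t_k$.

\emph{The truncated integrands.} Let
\[
f_j=\frac{\tilde Z_j}{t_k}\ind\{|\tilde Z_j|\le t_k\},\qquad f_0=\frac{\mu}{t_k}\ind\{|\mu|\le t_k,\ u\le\tau\},\qquad F_n=\frac1{S_n}\sum_{j=1}^nw_jf_j .
\]
We apply Lemma~\ref{max} to the coordinates of $F_n$ and of $G_n=\chi_n(F_n+f_0)$, with
\[
Q_{n,m}=\sum_{j=1}^mw_j|f_j|^2+m|f_0|^2 .
\]
By \eqref{pop2} and \eqref{mun}, almost surely,
\[
\E_n\int Q_{n,m}\dd\Lambda_0\le t_k^{-2}\Big(n\iota_n+(m-n)\iota+m\int_0^\tau|\mu|^2\dd\Lambda_0\Big)=\O(\log k),
\]
which is \eqref{K3}. We have $|F_n|\le1$ and $|G_n|\le2/c_0$. Jensen's inequality and \eqref{chi} give $S_l|F_l|^2\le Q_{n,m}$ and $S_l|G_l|^2\lesssim Q_{n,m}$ for $l=n,m$. This covers \eqref{K1}. From
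\[
F_m-F_n=\frac1{S_m}\sum_{n<j\le m}w_j(f_j-F_n)
\]
we get $|F_m-F_n|\le2\theta$ and, by the Cauchy--Schwarz inequality,
\[
S_n|F_m-F_n|^2\le2\theta\Big(\sum_{n<j\le m}w_j|f_j|^2+S_n|F_n|^2\Big)\lesssim\theta Q_{n,m}.
\]
This is \eqref{K2} for $F_n$. It carries over to $G_n$, since $|G_m-G_n|\le|F_m-F_n|/c_0+\theta|G_n|$ by \eqref{chi}. Hence \eqref{two} holds with the integrands replaced by $t_kF_n$ and $t_kG_n$.

\emph{The truncation error.} On $\{S_n>0\}$, both $|\mu_n-\mu-t_kF_n|$ and $|\chi_n\mu_n-t_kG_n|$ are at most a multiple of $\sum_{j\le n}d_j/S_n$, where
\[
d_j=w_j|\tilde Z_j|\ind\{|\tilde Z_j|>t_k\}+|\mu|\ind\{|\mu|>t_k,\ u\le\tau\}.
\]
Let $S_{ij}$ be the sum of $w_l$ over $l\in\{i\}\cup(\{1,\ldots,2^k\}\setminus\{j\})$. Then $S_{ij}\le S_n$ whenever $i\le n$ and $n\in B_k$. So the errors made in \eqref{two} are bounded, for all $n\in B_k$ at once, by a multiple of
\[
\Xi_k=\sum_{j\le2^{k+1}}\int d_j\dd\Lambda_0+\sum_{i,j\le2^{k+1}}\int\frac{d_j}{S_{ij}}\dd N_i .
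\]
Put $\gamma_k=\int\E d_1\dd\Lambda_0$. The $(i,j)$ term has mean $\int\E[d_jw_i/S_{ij}]\dd\Lambda_0$, which is at most $\gamma_k$. If $i\ne j$, then $w_i/S_{ij}$ is independent of $d_j$ and, by symmetry, has mean at most $1/(2^k-1)$. It follows that $\E\Xi_k\lesssim2^k\gamma_k$. Since $t_k$ grows geometrically, $\sum_kt_k\ind\{t_k<z\}\lesssim z$ for $z\ge0$. Therefore
\[
\sum_k\frac{\E\Xi_k}{t_k\log k}\lesssim\sum_kt_k\gamma_k\lesssim\iota+\int_0^\tau|\mu|^2\dd\Lambda_0<\infty .
\]
Thus $\Xi_k=o(t_k\log k)$ almost surely, and \eqref{two} follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume (B1) and (B2), that is, $\Sigma$ is finite and nonsingular. Define $R_n$ by
\begin{equation}\label{rep}
\Lambda_n(x)-\Lambda_0(x)=\frac1n\sum_{i=1}^n\xi(T_i,\Delta_i,Z_i;x)-(\hb-\beta_0)'A_0(x)+R_n(x).
\end{equation}
\begin{description}
\item (i) For every $\tau\in\TT$, we have $\|R_n\|_\tau=\O_p(n^{-1})$ and
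\[
\|R_n\|_\tau=\O\Big(\frac{\log\log n}{n}\Big)\quad\text{almost surely.}
\]
\item (ii) For every nonrandom sequence $\tau_n\in\TT$ with $\nu(\tau_n)=o(n)$,
\[
\|R_n\|_{\tau_n}=\O_p\Big(\frac{\rho(\tau_n)}{n}\Big).
\]
\end{description}
\end{theorem}

\begin{proof}
With $h=\hb-\beta_0$, we have
\[
R_n=R_n^0-h'(A_n-A_0)+\big[\Lambda_n(\beta_0+h,\cdot)-\Lambda_n(\beta_0,\cdot)+h'A_n\big].
\]
By Lemmas~\ref{det} and~\ref{curv}, almost surely for all large $n$,
\begin{equation}\label{master}
|R_n(x)-R_n^0(x)|\lesssim\frac{|U_n|}{n}\,|A_n(x)-A_0(x)|+\frac{|U_n|^2}{n^2}\Big(\frac1{\Phi_n(\tau)}+|\mu_n(\tau)|^2\Lambda_n(\beta_0,\tau)\Big)
\end{equation}
for $x\le\tau$, provided that $|U_n|<cn$, $S_n(\tau)>0$ and $|h'\mu_n(\tau)|\le1$. The constant does not depend on $\tau$.

For (ii), take $\tau=\tau_n$. Lemmas~\ref{curv} and~\ref{prob} give $|h|=\O_p(n^{-1/2})$ and $\Phi_n(\tau)/\Phi(\tau)\to1$ in probability. By the inequalities of Jensen and Markov,
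\[
|\mu_n(\tau)|^2\le\frac{\sum_iw_i(\tau)|Z_i|^2}{S_n(\tau)}=\O_p\Big(\frac{\E[w(\tau)|Z|^2]}{\Phi(\tau)}\Big)=o_p(n).
\]
Hence \eqref{master} applies with probability tending to one. Since $\E\Lambda_n(\beta_0,\tau)\le\Lambda_0(\tau)$, \eqref{pop2} shows that the last factor in \eqref{master} is $\O_p(\rho(\tau))$. Lemma~\ref{prob} now gives (ii). The first claim of (i) is the case of a constant sequence.

For fixed $\tau$, the strong law gives $\Phi_n(\tau)\to\Phi(\tau)$ and $\mu_n(\tau)\to\mu(\tau)$, and we always have $\Lambda_n(\beta_0,\tau)\le1/\Phi_n(\tau)$ when $S_n(\tau)>0$. By Lemmas~\ref{curv} and~\ref{as}, $U_n/n\to0$ and $h\to0$ almost surely. So \eqref{master} applies almost surely for all large $n$, with a bounded last factor. The three bounds of Lemma~\ref{as} complete the proof.
\end{proof}

The functions $\xi$ and $A_0$ are those of Lopuha\"a and Nane (2013). The arXiv version of their theorem has a plus sign in front of $(\hb-\beta_0)'A_0$. This is a misprint, as the Taylor expansion in their proof carries the minus sign of \eqref{rep}.

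If $Z$ is bounded, then $\rho(\tau)$ and $\nu(\tau)$ are both of order $1/\PP(T\ge\tau)$. In that case part (ii) says that $\|R_n\|_{\tau_n}=\O_p(1/k_n)$ whenever the expected number at risk, $k_n=n\PP(T\ge\tau_n)$, tends to infinity, however slowly.

Theorem~\ref{main} neither uses nor asserts the asymptotic normality of $\hb$. With a second moment, the latter also holds. The comparison of Hessians in the following proof is in the spirit of Hjort and Pollard (1993).

\begin{corollary}\label{clt}
Assume (B1) and $\E|Z|^2<\infty$. Then $n^{1/2}(\hb-\beta_0)$ converges in distribution to $N(0,\Sigma^{-1})$. For $\tau\in\TT$, the process $n^{1/2}(\Lambda_n-\Lambda_0)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process with covariance
\[
\int_0^{x\wedge y}\frac{\mathrm{d}\Lambda_0}{\Phi}+A_0(x)'\Sigma^{-1}A_0(y).
\]
\end{corollary}

\begin{proof}
Let $V_n=\sum_jp_j(Z_j-\mu_n)(Z_j-\mu_n)'$ and $V=\E[w\tilde Z\tilde Z']/\Phi$, and use the operator norm for matrices. For each $u\in\TT$, the variable $\Phi_n(|\mu_n-\mu|^2+|V_n-V|)$ tends to zero almost surely. It is bounded by $n^{-1}\sum_jw_j(|\tilde Z_j|^2+\operatorname{tr}V)$. These averages are uniformly integrable, and their mean $2\Phi\operatorname{tr}V$ is $\Lambda_0$-integrable. Hence
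\[
\E\int\big(|\mu_n-\mu|^2+|V_n-V|\big)\Phi_n\dd\Lambda_0\to0 .
\]
It follows that the last term in \eqref{score} is $o_p(n^{1/2})$, and that
\[
n^{-1}\nabla^2D_n(0)=n^{-1}\int V_n\dd\bar N_n=n^{-1}\int V\dd\bar N_n+o_p(1)=\Sigma+o_p(1).
\]
Replacing $\beta_0$ by $\beta_0+h$ multiplies each weight $p_j$ by a factor between $\e^{-2\kappa}$ and $\e^{2\kappa}$, where $\kappa=|h|\max_{j\le n}|Z_j|$. A variance is a minimum of weighted sums of squares, so
\[
\e^{-2\kappa}\nabla^2D_n(0)\preceq\nabla^2D_n(h)\preceq\e^{2\kappa}\nabla^2D_n(0).
\]
Since $\max_{j\le n}|Z_j|=o_p(n^{1/2})$ and $\hb-\beta_0=\O_p(n^{-1/2})$, the score equation $U_n=\nabla D_n(\hb-\beta_0)$ yields
\[
\hb-\beta_0=\frac1n\sum_{i=1}^n\Sigma^{-1}\int\tilde Z_i\dd M_i+o_p(n^{-1/2}).
\]
Insert this into \eqref{rep} and apply (F3). This is allowed because $A_0$ has bounded variation on $[0,\tau]$, and the variation of $\xi$ is at most $(1+W\Lambda_0(X))/\Phi(\tau)$. The two linear terms are uncorrelated, since $\E[w\tilde Z]=0$.
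\end{proof}
\vskip 3mm

\noindent 4. SHARPNESS

Consider the model with $p=1$, $\beta_0=0$, $\Lambda_0(x)=x$, and a constant censoring time $C=c^*\in[2,\infty]$. Here $Z$ is independent of $(T,\Delta)$, and $S_n$ is the number at risk. If $\E|Z|<\infty$, then for $x<c^*$,
\begin{equation}\label{ex}
\Phi(x)=\e^{-x},\qquad \xi(T,\Delta,Z;x)=1-\e^x\ind\{T>x\},\qquad A_0(x)=x\,\E Z,
\end{equation}
and \eqref{rep} defines $R_n$. Part (i) below shows that the three rates of Theorem~\ref{main} are attained. For $c^*=2$, its example also satisfies (A1) and (A2). Part (ii) shows that the second moment is the weakest moment of $|Z|$ that guarantees the representation.

\begin{theorem}\label{sharp}
In this model, the following hold.
\begin{description}
\item (i) Let $\PP(Z=1)=\PP(Z=-1)=1/2$. If $1\le\tau_n<c^*$ and $\nu(\tau_n)=o(n)$, then
\[
\liminf_{n\to\infty}\PP\big(R_n(\tau_n)>y\rho(\tau_n)/n\big)>0\quad\text{for every }y>0.
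\]
Moreover, $\limsup_{n\to\infty}nR_n(1)/\log\log n\ge\e-1$ almost surely.
\item (ii) Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(z)=o(z^2)$ as $z\to\infty$. There are a nondegenerate law of $Z$ with $\E[|Z|+\psi(|Z|)]<\infty$ and a sequence $n_k\to\infty$ such that $n_k|R_{n_k}(1)|\to\infty$ in probability.
\end{description}
\end{theorem}

\begin{proof}
(i) Write $\tau=\tau_n$, $S=S_n(\tau)$ and $r=r_n(\tau)$. We have $\rho(\tau)=\e^\tau$ and $\nu(\tau)=\e^\tau+1$, so $n\e^{-\tau}\to\infty$. If $S\ge1$, then almost surely $\Lambda_n(0,\tau)=\sum_{S<l\le n}l^{-1}$, which differs from $\log(n/S)=\tau-\log(1+r)$ by at most $1/S$. By \eqref{ex},
\begin{equation}\label{harm}
\big|R_n^0(\tau)-\big(r-\log(1+r)\big)\big|\le1/S .
\end{equation}
Since $A_0=0$, $|\mu_n|\le1$ and $\Lambda_n(0,\tau)\le n/S$, inequality \eqref{master} gives, whenever it applies,
\begin{equation}\label{theta}
S\,|R_n(\tau)-R_n^0(\tau)|\lesssim\Theta_n,\qquad \Theta_n=\frac{U_n^2+S^2A_n(\tau)^2}{n}.
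\end{equation}

Let $\mathcal{D}$ be the $\sigma$-field generated by all $(T_i,\Delta_i)$. Given $\mathcal{D}$, both $U_n$ and $A_n(\tau)$ are linear combinations of the independent signs $Z_j$. The coefficient vector of $U_n$ is the sum, over the events $i$, of the vectors
\[
\big(\ind\{j=i\}-\ind\{T_j\ge T_i\}/S_n(T_i)\big)_{j\le n}.
\]
These have norm at most one. They are orthogonal, because each is supported on its own risk set, sums to zero, and is constant on all later risk sets. The coefficients of $A_n(\tau)$ lie between $0$ and $\sum_{l>S}l^{-2}\le1/S$. Hence $\E[\Theta_n\mid\mathcal{D}]\le2$.

The variable $S$ is binomial, so $(n\e^{-\tau}/(1-\e^{-\tau}))^{1/2}r$ is asymptotically standard normal. Since $r-\log(1+r)\sim r^2/2$ as $r\to0$, \eqref{harm} shows that $\liminf_n\PP(n\e^{-\tau}R_n^0(\tau)>y)>0$ for every $y$. This event belongs to $\mathcal{D}$, and $\PP(\Theta_n\le4\mid\mathcal{D})\ge1/2$. The first claim now follows from \eqref{theta}.

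For $\tau=1$, $r$ is an average of independent, identically distributed centered variables with variance $\e-1$. By the Hartman--Wintner theorem and \eqref{harm}, there are $\mathcal{D}$-measurable $n_k\to\infty$ with $n_kR_{n_k}^0(1)/\log\log n_k\to\e-1$ almost surely. As $\E\Theta_{n_k}\le2$, Fatou's lemma gives $\liminf_k\Theta_{n_k}<\infty$ almost surely. The second claim follows from \eqref{theta}.

(ii) We repeatedly add an atom that is too light to be sampled, but far enough out to shift $\E Z$. Let $\pi_0$ be the law in (i). Suppose that a nondegenerate law $\pi_{k-1}$ with finite support has been constructed, and let $R_n^{(k-1)}$ denote the remainder when $Z$ has this law. By Theorem~\ref{main} and Corollary~\ref{clt}, there are $\varepsilon_k,y_k>0$ such that, under $\pi_{k-1}$ and for all large $n$, the event
\[
E_{k,n}=\big\{n^{1/2}|\hb|\ge\varepsilon_k,\ n|R_n^{(k-1)}(1)|\le y_k\big\}
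\]
has probability at least $1-2^{-k}$. For such an $n=n_k>n_{k-1}$, where $n_0=1$, put
\[
q_k=\frac{2^{-k-2}}{n_k},\qquad z_k=1+\frac{y_k+k}{\varepsilon_kq_kn_k^{1/2}}.
\]
Let $\pi_k$ arise from $\pi_{k-1}$ by moving mass $q_k$ from $1$ to $z_k$. This is possible because $\sum_kq_k\le1/4$. For fixed $k$, as $n_k$ grows, $z_k\to\infty$ while $q_kz_k^2$ stays bounded. So we can choose $n_k$ such that $q_k(z_k+\psi(z_k))\le2^{-k}$.

The laws $\pi_k$ converge in total variation to a nondegenerate law $\pi$ with $\E[|Z|+\psi(|Z|)]<\infty$. The mean of $\pi$ exceeds that of $\pi_{k-1}$ by an amount $s_k\ge q_k(z_k-1)$. By \eqref{ex}, the remainder for $\pi$, as a function of the data, is
\[
R_n(1)=R_n^{(k-1)}(1)+s_k\hb.
\]
Hence $n_k|R_{n_k}(1)|\ge k$ on $E_{k,n_k}$. Samples of size $n_k$ under $\pi$ and $\pi_{k-1}$ are within total variation distance $n_k\sum_{l\ge k}q_l\le2^{-k-1}$. So $E_{k,n_k}$ has probability at least $1-2^{1-k}$ under $\pi$, which proves the claim.
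\end{proof}

Part (ii) concerns moment conditions on $Z$. It does not exclude particular models with infinite information in which the remainder is still $\O_p(n^{-1})$.
\vskip 4mm

\noindent REFERENCES

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andersen, P.~K., Borgan, O., Gill, R.~D., Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. New York: Springer.
\item Andersen, P.~K., Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.} 10:1100--1120.
\item Cox, D.~R. (1972). Regression models and life-tables (with discussion). {\it J. Roy. Statist. Soc. Ser. B} 34:187--220.
\item Cs\"org\H{o}, S. (1996). Universal Gaussian approximations under random censorship. {\it Ann. Statist.} 24:2744--2778.
\item Durot, C., Musta, E. (2019). Results on standard estimators in the Cox model. arXiv:1908.07456.
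\item Gin\'e, E., Guillou, A. (1999). Laws of the iterated logarithm for censored data. {\it Ann. Probab.} 27:2042--2067.
\item Hjort, N.~L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.
\item Ledoux, M., Talagrand, M. (1991). {\it Probability in Banach Spaces}. Berlin: Springer.
\item Lo, S.~H., Mack, Y.~P., Wang, J.~L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan--Meier estimator. {\it Probab. Th. Rel. Fields} 80:461--473.
\item Lo, S.~H., Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. {\it Probab. Th. Rel. Fields} 71:455--465.
\item Lopuha\"a, H.~P., Nane, G.~F. (2013). An asymptotic linear representation for the Breslow estimator. {\it Comm. Statist. Theory Methods} 42:1314--1324; arXiv:1505.02570.
\item Major, P., Rejt\H{o}, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. {\it Ann. Statist.} 16:1113--1132.
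\item Stute, W. (1994). Strong and weak representations of cumulative hazard function and Kaplan--Meier estimators on increasing sets. {\it J. Statist. Plann. Inference} 42:315--329.
\item Tsiatis, A.~A. (1981). A large sample study of Cox's regression model. {\it Ann. Statist.} 9:93--108.
\item van der Vaart, A.~W., Wellner, J.~A. (1996). {\it Weak Convergence and Empirical Processes}. New York: Springer.
\end{list}

\end{document}
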